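\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Prb}{\mathbb P}
\newcommand{\DSdim}{\operatorname{DSdim}}

\title{A Last-Ranked Target Defeats\\Every Local Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou exhibited a PAC-learnable multiclass class that no local regularizer learns. We give a simpler proof of this theorem, using the pigeonhole principle in place of cyclic triangles and risk averaging. Some hypothesis is ranked last at many instances. We make it the target and arrange for the sample to leave a single competitor, which is wrong at every unseen point of the distribution. The argument also strengthens the lower bound: at every sample size $n\ge3$, the risk exceeds $1-2/n$ with probability greater than $1/e$.
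\end{abstract}

\section{Introduction}

Empirical risk minimization learns every learnable binary class, but no comparably simple rule is known for arbitrary label sets. Multiclass learnability is characterized by the Daniely--Shalev-Shwartz (DS) dimension \cite{brukhim2022}, and some learnable classes can be learned only with predictors from outside the class \cite{daniely2014}.

Local regularization is a simple way to produce such predictors. It ranks the hypotheses in advance, separately at each test point, and follows the first one that fits the sample. Asilis et al.\ introduced this rule and asked whether it suffices for every learnable class \cite{asilis-open,asilis-regularization}.

It does not. Jafar, Asilis, and Dughmi proved this for transductive learning by finding a cycle among the preferences that a successful regularizer would need \cite{jafar2025}. Hou settled the PAC question with a class built from tournaments \cite{hou2026}. That proof expresses the error as a weighted count of inversions in the rankings, finds an inversion in each cyclic triangle, and averages over targets. Asilis, Dughmi, Sharan, Sun, Teng, and Wang independently obtained a PAC counterexample and also ruled out a weighted variant of the rule \cite{asilis2026}; they too list directed-triangle counting among their tools.

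We keep Hou's class and replace the lower-bound argument. From each ranking we use only the hypothesis that comes \emph{last} in a finite block of the class. A block has far more instances than hypotheses, so some hypothesis is last at a large set of instances. If it is the target, then at those instances the learner prefers any other hypothesis that fits the sample. The set is large enough to let us prescribe how these competitors behave, and we choose them to fit the sample and nothing else.

\begin{theorem}[Main theorem]\label{thm:main}
There is a countable multiclass hypothesis class $\Hcal$ with $\DSdim(\Hcal)\le2$ and
\[
m_{\Hcal}(\varepsilon,\delta)\le\left\lceil\frac{\log(2/\delta)}{\varepsilon}\right\rceil
\qquad\text{for all }\varepsilon,\delta\in(0,1)
\]
that is learned by no local regularizer. In fact, each local regularizer $\psi$ induces a deterministic learner $A_\psi$ such that, for every $n\ge3$, some $\Hcal$-realizable distribution $D$ satisfies
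\begin{equation}\label{eq:main}
\Prb_{S\sim D^n}\left[L_D(A_\psi(S))>1-\frac2n\right]>\frac1e.
\end{equation}
\end{theorem}

Hou's theorem \cite[Theorem~1.1]{hou2026} has the same two upper bounds and asserts risk above $1/(96e)$ with probability above $1/(192e)$ for arbitrarily large $n$. Since $1-2/n\ge1/3$, Theorem~\ref{thm:main} contains it.

Section~\ref{sec:class} recalls the class and reproves the two upper bounds, whose short arguments come from \cite{hou2026,jafar2025}. The new argument is in Section~\ref{sec:lower}. It consists of one counting lemma and one distribution, and it relies on no outside result.

\section{Preliminaries}

Consider a class $\Hcal$ of functions from an instance space $\Xcal$ to a label space $\Ycal$. The \emph{version space} $V_{\Hcal}(S)$ of a labeled sample $S$ consists of the $h\in\Hcal$ with $h(x)=y$ for every example $(x,y)$ in $S$. The \emph{risk} of a predictor $g$ under a distribution $D$ on $\Xcal\times\Ycal$ is $L_D(g)=\Prb_{(x,y)\sim D}[g(x)\ne y]$. We call $S$ \emph{realizable} if its version space is nonempty, and $D$ realizable if some member of $\Hcal$ has risk zero.

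A learner $A$ assigns a predictor $A(S)$ to each sample. It \emph{PAC learns} $\Hcal$ if for all $\varepsilon,\delta\in(0,1)$ there is a threshold $m_A(\varepsilon,\delta)$ such that
\[
\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta
\]
whenever $D$ is realizable and $n\ge m_A(\varepsilon,\delta)$. The least threshold achieved by any learner is $m_{\Hcal}(\varepsilon,\delta)$. Logarithms are natural, and $[m]=\{1,\ldots,m\}$.

\begin{definition}[Local regularization \cite{asilis-open,hou2026}]
Any function $\psi:\Hcal\times\Xcal\to\mathbb R_{\ge0}$ is called a \emph{local regularizer}. It \emph{induces} a learner $A$ if, for each nonempty realizable $S$ and each $x\in\Xcal$, we have $A(S)(x)=h(x)$ for some minimizer $h$ of $\psi(\cdot,x)$ over $V_{\Hcal}(S)$. It \emph{learns} $\Hcal$ if all the learners it induces PAC learn $\Hcal$.
\end{definition}

\section{The tournament class}\label{sec:class}

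Let $G$ be the disjoint union of the complete graphs $K_q$, $q\ge3$, with the vertices of each component ordered. The labels are the vertices of $G$. An instance is a tournament on one component $K_q$, that is, an orientation of its edges. We extend it to all of $G$ by directing every remaining edge toward its smaller endpoint. Each edge $h$ of $G$ then defines a hypothesis, which we also call $h$:
\[
h(x)=\text{the endpoint toward which $x$ directs $h$}.
\]
These hypotheses form Hou's countable class $\Hcal$. An edge outputs only its own endpoints, so two distinct outputs determine it. Every vertex has finite degree, so every nonempty sample has a finite version space.

\subsection{A PAC learner}

\begin{proposition}\label{prop:pac}
For all $\varepsilon,\delta\in(0,1)$, we have $m_{\Hcal}(\varepsilon,\delta)\le\lceil\log(2/\delta)/\varepsilon\rceil$.
\end{proposition}

\begin{proof}
If a realizable sample shows two labels, output the edge joining them. If it shows one, output that label everywhere. The output always fits the sample, and it is either the target edge or one of the two constants given by its endpoints. A fixed predictor of risk above $\varepsilon$ fits $n$ independent examples with probability at most $e^{-\varepsilon n}$. The learner therefore fails with probability at most $2e^{-\varepsilon n}$, which is at most $\delta$ when $n\ge\log(2/\delta)/\varepsilon$.
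\end{proof}

\subsection{The DS dimension}

Two vectors in $\Ycal^d$ are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. A \emph{pseudo-cube} is a finite nonempty subset of $\Ycal^d$ that contains an $i$-neighbor of each of its members for each $i\in[d]$. The dimension $\DSdim(\Hcal)$ is the supremum of those $d$ for which the restriction of $\Hcal$ to some $d$ instances contains a pseudo-cube.

\begin{proposition}\label{prop:ds}
We have $\DSdim(\Hcal)\le2$.
\end{proposition}

\begin{proof}
Suppose a restriction to $d\ge3$ instances contains a pseudo-cube. Neighbors of constant vectors are nonconstant, so some member $z$ has two coordinates $z_i\ne z_j$. These two labels determine the edge, and hence all of $z$. Thus $z$ has no neighbor in any third coordinate, a contradiction.
\end{proof}

\section{Every local regularizer fails on the class}\label{sec:lower}

Let $\psi$ be a local regularizer. At each instance $x$, rank the edges by increasing $\psi(\cdot,x)$, breaking ties by a fixed enumeration of $\Hcal$ as in \cite{hou2026}. For a nonempty realizable sample $S$, let $A_\psi(S)(x)$ be the prediction of the member of $V_{\Hcal}(S)$ ranked first at $x$; it exists because $V_{\Hcal}(S)$ is finite. On other samples, let $A_\psi$ output a fixed predictor. This is a deterministic learner induced by $\psi$.

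\subsection{A last-ranked edge}

\begin{lemma}[Last edge]\label{lem:last}
For every $k\ge1$ there are a vertex $v$, an edge $h$ at $v$, and a set $W$ of $k$ other edges at $v$ with the following property. Each of the $2^k$ orientations of $W$ occurs in some instance $x$ such that $h(x)=v$ and $h$ is ranked after every edge of $W$ at $x$.
\end{lemma}

\begin{proof}
Let $q=kt+2$, with $t$ so large that $(1-2^{-k})^t<q^{-2}$. For each tournament $x$ on $K_q$, record the edge $h$ of $K_q$ ranked last at $x$, together with its endpoint $v=h(x)$. There are fewer than $q^2$ possible records, so some record $(h,v)$ is shared by a set $F$ containing at least a $q^{-2}$ fraction of the tournaments.

Split the other $kt$ edges at $v$ into $t$ groups of size $k$. If every group had an orientation occurring in no member of $F$, then, as the groups are disjoint, $F$ would contain at most a $(1-2^{-k})^t$ fraction of the tournaments. This contradicts the choice of $t$. So some group $W$ takes all its orientations within $F$.
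\end{proof}

\subsection{The hard distribution}

\begin{theorem}\label{thm:lower}
For every $n\ge3$, some realizable distribution $D$ satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Since $(1-1/n)^{n-1}>1/e$, we can fix an integer $m>n^2$ with
\begin{equation}\label{eq:m}
\left(1-\frac1n\right)^{n-1}\left(1-\frac{n^2}{m}\right)>\frac1e.
\end{equation}
Take $v,h,W$ from Lemma~\ref{lem:last} with $k=\binom m{n-1}$, and name the edges of $W$ as $g_T$, one for each set $T\subseteq[m]$ of size $n-1$. For each $i\in[m]$, the lemma supplies an instance $x_i$ with $h(x_i)=v$, at which $h$ is ranked after all of $W$, and such that
\begin{equation}\label{eq:pattern}
g_T(x_i)=v\quad\Longleftrightarrow\quad i\in T.
\end{equation}
Let $x_0$ be any instance in which the edges directed toward $v$ are exactly $h$ and those in $W$. Let $D$ be the law of $(x_I,v)$, where the index $I$ equals $0$ with probability $1/n$ and is otherwise uniform on $[m]$. The edge $h$ realizes $D$.

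Suppose the $n$ sampled indices consist of one $0$ and $n-1$ distinct elements of $[m]$, forming a set $T$. The example $(x_0,v)$ eliminates every edge outside $\{h\}\cup W$. By \eqref{eq:pattern}, an edge $g_{T'}$ fits the other examples exactly when $T\subseteq T'$, that is, when $T'=T$. Hence
\[
V_{\Hcal}(S)=\{h,g_T\}.
\]
At each of $x_1,\ldots,x_m$ the learner follows $g_T$, which is ranked before $h$. By \eqref{eq:pattern}, it errs at every $x_i$ with $i\in[m]\setminus T$, so
\[
L_D(A_\psi(S))\ge1-\frac1n-\frac{n-1}m>1-\frac2n.
\]

It remains to bound the probability of such a sample. The index $0$ is drawn exactly once with probability $(1-1/n)^{n-1}$. Given this, the other indices are independent and uniform on $[m]$, so two of them coincide with probability at most $n^2/m$. By \eqref{eq:m}, the sample has the required form with probability greater than $1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
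Propositions~\ref{prop:pac} and~\ref{prop:ds} give the two upper bounds, and Theorem~\ref{thm:lower} gives \eqref{eq:main}. In particular, $A_\psi$ has no PAC threshold for $\varepsilon=1/3$ and $\delta=1/e$. As $\psi$ induces $A_\psi$, it does not learn $\Hcal$.
\end{proof}

\section{Discussion}

The simplification comes from choosing the support of the distribution after seeing the regularizer. In \cite{hou2026}, the hard distribution is uniform on all tournaments that give the target a prescribed label. The rank of the target then varies with the test point, and the proof must control it on average. This takes a survival law for the competitors, a weighted inversion formula, a triangle count, an averaging identity over targets, and a passage from expected risk to a tail bound. None of these steps is needed here, because the target is last at every point where we seek an error and the risk can be read off from the sample. The cost is a larger block. Hou uses about $2^n$ vertices at sample size $n$, whereas our $q$ is exponential in $\binom m{n-1}$. The block size enters neither theorem.

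Triangles play no role in our argument. The proof of Lemma~\ref{lem:last} works in any finite graph with $M$ edges and minimum degree at least $kt+1$, provided $(1-2^{-k})^t<1/(2M)$. Theorem~\ref{thm:main} therefore also holds, with the same proof, when the blocks are the complete bipartite graphs $K_{q,q}$.

Several ingredients have precedents. The second paragraph of the proof of Lemma~\ref{lem:last} is a weak form of the Sauer--Shelah lemma \cite{sauer1972,shelah1972}. Competitors that agree with a constant label on the sample and nowhere else come from the bad empirical risk minimizer of Daniely, Sabato, Ben-David, and Shalev-Shwartz \cite{daniely2015} and the first Cantor class \cite{daniely2014}. The point $x_0$ removes the edges that the lemma does not control; marker points serve a similar purpose in the lower bound for interpolating proper learners in \cite{asilis2026}. What we add is the choice of a last-ranked target, which forces an arbitrary local regularizer to behave like that bad empirical risk minimizer.

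\section{Conclusion}

The failure of local regularization on the tournament class follows from counting: one edge is ranked last at so many instances that a group of its competitors can be oriented at will. This recovers Hou's theorem in full and raises the forced risk from $1/(96e)$ to $1-2/n$.

\end{document}
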